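\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{main}{Main Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\seq{\Rightarrow}
\def\lrar{\leftrightarrow}
\def\HH{\mathcal H}
\def\KK{\mathcal K}
\def\RR{\mathcal R}
\def\HT{\mathrm{HT}^\infty}
\def\cf{\operatorname{cf}}
\def\ran{\operatorname{ran}}

\title{On the Length of Proofs of Strong Equivalence\\ of Infinitary Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Harrison, Lifschitz and Truszczynski proposed a deductive system for proving
strong equivalence of infinitary propositional formulas, and that system is
now known to be complete. We determine how long its proofs have to be. For
every infinite cardinal~$\kappa$, a valid equivalence with $\kappa$
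subformulas can be proved in $2^{<\kappa}$ steps, and some such equivalences,
in $\kappa$ atoms, require that many. Consequently, the claim that every
infinite valid equivalence has a proof no larger than itself is equivalent to
the generalized continuum hypothesis. The upper bound depends on a feature of
the syntax of the system: conjunctions and disjunctions are applied to sets of
formulas, not to sequences.
\end{abstract}

\section{Introduction}

This note is concerned with the cost of proving that two infinitary
propositional formulas are strongly equivalent, that is, interchangeable under
the stable model semantics. Such formulas serve to define the meaning of
aggregates in answer set programming (Gebser et al.\ 2015). Harrison, Lifschitz
and Truszczynski (2015) described two systems of natural deduction for them,
``basic'' and ``extended,'' and showed that provably equivalent formulas are
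strongly equivalent. Harrison, Lifschitz, Pearce and Valverde (2017)
established the converse for the extended system, and even for its
subsystem~$\HT$.

Proofs in these systems are usually infinite, as discussed by Harrison,
Lifschitz and Michael (2016). How large do they have to be? The known
completeness argument considers one case for each interpretation in the logic
of here-and-there. For a formula with $\kappa$ subformulas, where $\kappa$ is
infinite, it gives the bound $2^\kappa$. We are not aware of a better general
upper bound, or of any lower bound exceeding~$\kappa$.

We show, in ZFC, that the exact worst-case number of steps is
$$2^{<\kappa}=\sup\{2^\mu:\mu\text{ is a cardinal},\ \mu<\kappa\}.$$
Thus valid countable formulas have countable proofs in $\HT$, and valid
formulas with $\aleph_1$ subformulas need exactly continuum many steps in the
worst case. The second fact remains true if the signature is required to be
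countably infinite. If no restriction is placed on the signature, then proofs
can always be kept as small as the infinite formulas that they prove if and
only if the generalized continuum hypothesis (GCH) holds.

The upper bound comes from a detail of the syntax. Harrison et al.\ (2015,
Remark~2) point out that the terms of their conjunctions and disjunctions form
sets, so that repetitions disappear. Their distributivity axioms are indexed
by Cartesian products, and an enormous product may produce only a few distinct
terms. We show that these compressed instances of distributivity are
sufficient for proving all valid formulas. For the lower bound we show that an
instance with too few distinct terms remains true when new interpretations are
added by a suitable forcing, while some valid formulas do not.

\begin{remark}
The closest earlier work deals with classical infinitary logic, where terms
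are indexed by ordinals. Countable tautologies have countable proofs, and if
$\kappa$ is inaccessible then tautologies of size less than $\kappa$ have
proofs of size less than $\kappa$ from the distributive laws (Scott and Tarski
1958; Karp 1964). For other cardinals, Karp (1964) postulates stronger laws,
derived from the representation theorem of Chang (1957), and Karp (1967) proves
nonaxiomatizability results. Esp\'\i ndola (2019; 2020) obtains completeness
for nonclassical systems by postulating distributivity along trees, in the
second paper under the assumption $\kappa^{<\kappa}=\kappa$. Our
Lemma~\ref{l:tree} is a principle of the same kind, but it is derived from
ordinary distributivity. Refuting one distributive law in a Boolean-valued
model of others is a method that goes back to Scott (1957).
Proposition~\ref{p:rep} below shows that the upper bound of this note can fail
when repeated terms are counted.
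\end{remark}

Section~\ref{s:review} recalls the definitions that we need, and the main
theorem is stated in Section~\ref{s:main}. Its two parts are proved in
Sections~\ref{s:upper} and~\ref{s:lower}. Countable signatures and the role of
repetitions are the subject of Section~\ref{s:ex}.

\section{Infinitary Formulas and Their Proofs}\label{s:review}

The syntax and the deductive systems below are those of Harrison et al.\
(2015). Every formula has a finite rank. Atoms have rank~0. If $F$ and $G$ are
formulas then so is $F\to G$. If $\HH$ is a set of formulas that is
\emph{bounded}, in the sense that the ranks of its elements have a finite upper
bound, then $\HH^\land$ and $\HH^\lor$ are formulas. The rank of a compound
formula is the least positive integer exceeding the ranks of its immediate
subformulas. We write $\top$ for $\emptyset^\land$, $\bot$ for
$\emptyset^\lor$, $\neg F$ for $F\to\bot$, $F\land G$ for $\{F,G\}^\land$, and
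$\bigwedge_{j\in J}F_j$ for $\{F_j:j\in J\}^\land$. Similar notation is used
for disjunctions, and $\lrar$ is the usual abbreviation. An \emph{instance} of
a formula is obtained by substituting members of a bounded set of formulas for
its atoms. The \emph{size} of a formula is the cardinality of the set of its
subformulas.

An \emph{interpretation} is a set of atoms, and $\models$ stands for classical
satisfaction. A \emph{tautology} is a formula true in all interpretations.
A \emph{valuation} is a function $v$ from atoms to $\{0,\frac12,1\}$. It is
extended to formulas by taking the minimum for conjunctions and the maximum for
disjunctions, with $v(\top)=1$ and $v(\bot)=0$. The value $v(F\to G)$ is~$1$
if $v(F)\le v(G)$, and $v(G)$ otherwise. This is the three-valued form of the
logic of here-and-there. A formula is \emph{HT-valid} if its value is
always~$1$.

A \emph{sequent} has the form $\Gamma\seq F$, where $\Gamma$ is a finite set of
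formulas. When $\Gamma$ is empty we write just~$F$. The \emph{basic system} has
the axioms $F\seq F$ and the following rules, in which $\HH$ is bounded:
\begin{gather*}
(\land I)\ \frac{\Gamma\seq H\ \text{ for all }H\in\HH}{\Gamma\seq\HH^\land}
\qquad
(\land E)\ \frac{\Gamma\seq\HH^\land}{\Gamma\seq H}\ \ (H\in\HH)\\[4pt]
(\lor I)\ \frac{\Gamma\seq H}{\Gamma\seq\HH^\lor}\ \ (H\in\HH)
\qquad
(\lor E)\ \frac{\Gamma\seq\HH^\lor\quad\ \Delta,H\seq F\ \text{ for all }H\in\HH}
{\Gamma,\Delta\seq F}\\[4pt]
({\to}I)\ \frac{\Gamma,F\seq G}{\Gamma\seq F\to G}
\qquad
({\to}E)\ \frac{\Gamma\seq F\quad\Delta\seq F\to G}{\Gamma,\Delta\seq G}
\qquad
(W)\ \frac{\Gamma\seq F}{\Gamma,\Delta\seq F}.
\end{gather*}

By a \emph{selection} of a family of sets $(\HH_j)_{j\in J}$ we mean the range
of an element of the product $\prod_{j\in J}\HH_j$. The \emph{extended system}
has four additional axiom schemas:
\begin{gather}
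F\lor(F\to G)\lor\neg G,\label{hosoi}\\
\neg\HH^\land\to\{\neg F:F\in\HH\}^\lor,\label{dem}\\
\{\HH_j^\lor:j\in J\}^\land\to\{R^\land:R\in\RR\}^\lor,\label{d1}\\
\{R^\lor:R\in\RR\}^\land\to\{\HH_j^\land:j\in J\}^\lor.\label{d2}
\end{gather}
Here $(\HH_j)_{j\in J}$ is a non-empty family of sets of formulas with bounded
union, and $\RR$ is the set of its selections. Schemas (\ref{d1}) and
(\ref{d2}) are the distributivity axioms of Harrison et al.\ (2015, Section~7)
with the abbreviations $\bigwedge$ and $\bigvee$ expanded. The system $\HT$ is
the basic system with (\ref{hosoi}) and (\ref{d1}).

A \emph{proof} is a well-ordered sequence of sequents in which every member is
an axiom or follows from earlier members by a rule. It is a proof \emph{of}
each of its members. Its \emph{length} is the cardinality of the set of its
members. Thus a sequent is counted once, however large it is and however often
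it is used.

Formulas $F$ and $G$ are \emph{strongly equivalent} if, for every set $\HH$ of
formulas, $\HH\cup\{F\}$ and $\HH\cup\{G\}$ have the same stable models.
Harrison et al.\ (2017) proved that this is the case iff $F\lrar G$ is
HT-valid, and also iff $F\lrar G$ is provable in $\HT$. Nothing else about
stable models will be needed.

\section{The Length of Proofs}\label{s:main}

\begin{main}
Let $\kappa$ be an infinite cardinal.
\begin{itemize}
\item[(a)] Every HT-valid formula of size at most $\kappa$ has a proof in $\HT$
of length at most $2^{<\kappa}$ in which all formulas have size at most
$2^{<\kappa}$.
\item[(b)] There is an HT-valid formula $F_\kappa$ of size $\kappa$, in
$\kappa$ atoms, such that every proof of $F_\kappa$ in the extended system has
length at least $2^{<\kappa}$. For any fixed cardinal $\rho<\kappa$, this
remains true if we add to the axioms all instances of tautologies that are
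finite or have size at most~$\rho$.
\end{itemize}
\end{main}

Part (b) does not restrict the size of the formulas used in a proof. Its last
sentence shows that the bound cannot be lowered by allowing classical
reasoning. Nor can it be lowered, for large $\kappa$, by postulating the
instances of any fixed set of tautologies.

\begin{corollary}
The following conditions are equivalent:
\begin{itemize}
\item[(i)] for all strongly equivalent formulas $F$, $G$, over any signature,
such that the size $\kappa$ of $F\lrar G$ is infinite, $F\lrar G$ has a proof
of length at most $\kappa$ in the extended system;
\item[(ii)] the same for $\HT$;
\item[(iii)] GCH.
\end{itemize}
\end{corollary}

\begin{proof}
GCH holds iff $2^{<\kappa}=\kappa$ for all infinite $\kappa$. Hence (iii)
implies (ii) by part~(a), and (ii) clearly implies (i). A proof of
$F_\kappa\lrar\top$ can be extended to a proof of $F_\kappa$ by finitely many
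steps, so that (i) implies (iii) by part~(b).
\end{proof}

The next example shows the kind of compression on which part (a) is based.

\begin{example}\label{e:triples}
Let $\mathcal A$ be an infinite bounded set of formulas, and consider the
family of all its three-element subsets. The product of this family has
$2^{|\mathcal A|}$ elements. But a selection meets every three-element subset,
and so omits at most two elements of $\mathcal A$. The disjunction in the
consequent of (\ref{d1}) therefore has at most $|\mathcal A|$ terms.
\end{example}

\section{Constructing Short Proofs}\label{s:upper}

In this section $\kappa$ is fixed, $\lambda$ stands for $2^{<\kappa}$, and
$\nu$ for the cofinality $\cf\kappa$. Note that $\kappa\le\lambda$ and
\begin{equation}\label{arith}
\lambda^\rho\le\lambda\quad\text{for all cardinals }\rho<\nu.
\end{equation}
Indeed, $\lambda$ is the number of subsets of $\kappa$ that are not cofinal in
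$\kappa$, and a sequence of $\rho$ such subsets is coded by a subset of
$\rho\times\xi$ for some $\xi<\kappa$.

Call a sequent \emph{easy} if it has a proof in $\HT$ of length at most
$\lambda$ in which all formulas have size at most~$\lambda$. We will use three
properties of this notion.

\medskip\noindent
(E1) \emph{If the premises of an application of a rule are easy, and the
formulas in its conclusion have size at most $\lambda$, then the conclusion is
easy.} There are at most $\lambda$ premises, and we can concatenate their
proofs. This property will be used without mention. All formulas constructed in
this section have size at most $\lambda$.

\medskip\noindent
(E2) \emph{Let $\Delta\seq G$ consist of finite formulas, and assume that every
valuation giving the value $1$ to all of $\Delta$ gives that value to~$G$. Then
the result of substituting formulas of size at most $\lambda$ for the atoms of
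$\Delta\seq G$ is easy.} Rounding $\frac12$ up to $1$ commutes with the
connectives, so the assumption implies that $\Delta^\land\to G$ is HT-valid.
Finite HT-valid formulas have finite intuitionistic proofs from (\ref{hosoi})
(Hosoi 1966), and we can substitute into such a proof. We refer to the use of
(E2) as \emph{finite reasoning}.

\medskip\noindent
(E3) \emph{Let $(\HH_j)_{j\in J}$ be a non-empty family with bounded union, and
let $\RR$ be the set of its selections. If $|J|,|\RR|\le\lambda$ and all
formulas $\HH_j^\lor$ are easy, then $\{R^\land:R\in\RR\}^\lor$ is easy.} Under
these assumptions axiom (\ref{d1}) has size at most $\lambda$.

\medskip
The first formula in the next lemma is the propositional form of an axiom of
Lifschitz, Pearce and Valverde (2007); see Harrison et al.\ (2016, Example~4).
What matters here is the length of its proof.

\begin{lemma}\label{l:wit}
If $\HH$ is a non-empty bounded set such that $\HH^\land$ has size at most
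$\lambda$, then the formulas
$$\bigvee_{G\in\HH}(G\to\HH^\land)\qquad\text{and}\qquad
\bigvee_{G\in\HH}(\HH^\lor\to G)$$
are easy.
\end{lemma}

\begin{proof}
If $\HH$ is finite, use finite reasoning. Otherwise list $\HH$ without
repetitions as $G_\gamma$ ($\gamma<|\HH|$).

For the first formula, let $P_\gamma$ be $\bigwedge_{\beta<\gamma}G_\beta$, and
let $A_\gamma$ be $P_\gamma\to G_\gamma$. If $\alpha<\beta<\gamma$ then
$P_\beta\to G_\alpha$ and $P_\gamma\to G_\beta$ are easy. By finite reasoning,
so is $\{A_\alpha,A_\beta,A_\gamma\}^\lor$, because with three truth values we
cannot have
$$v(P_\alpha)>v(G_\alpha)\ge v(P_\beta)>v(G_\beta)\ge v(P_\gamma)>v(G_\gamma).$$
By Example~\ref{e:triples}, (E3) applies to the family of these triples. It
remains to derive the first formula from $R^\land$, for each selection $R$.

Let $S$ consist of $0$ and the at most two ordinals $\gamma$ with
$A_\gamma\notin R$, and let $Q$ be $\bigwedge_{\gamma\in S}G_\gamma$. By
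transfinite induction, all sequents $R^\land,Q\seq G_\gamma$ are easy. For
$\gamma\in S$ this is immediate. For other $\gamma$ we get $P_\gamma$ from the
induction hypothesis and then use $A_\gamma\in R$. Hence
$R^\land\seq Q\to\HH^\land$ is easy. By finite reasoning, so is
$R^\land\seq\bigvee_{\gamma\in S}(G_\gamma\to\HH^\land)$, and the first formula
follows.

For the second formula, let $U_\gamma$ be $\bigvee_{\beta<\gamma}G_\beta$, and
let $A_\gamma$ be $G_\gamma\to U_\gamma$. The disjunction of every triple is
easy again, because we cannot have
$$v(U_\alpha)<v(G_\alpha)\le v(U_\beta)<v(G_\beta)\le v(U_\gamma)<v(G_\gamma).$$
Given a selection $R$, define $S$ as before and let $Q$ be
$\bigvee_{\gamma\in S}G_\gamma$. By transfinite induction, all sequents
$R^\land,G_\gamma\seq Q$ are easy: if $\gamma\notin S$ then we derive
$U_\gamma$ and reason by cases. Hence $R^\land\seq\HH^\lor\to Q$ is easy, and
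finite reasoning gives
$R^\land\seq\bigvee_{\gamma\in S}(\HH^\lor\to G_\gamma)$.
\end{proof}

Let $F$ be a formula of size at most $\lambda$. A \emph{case analysis for} $F$
is a non-empty family $(\HH_j)_{j\in J}$ of non-empty sets of formulas, with
bounded union, such that
\begin{itemize}
\item[(C1)] $|J|\le\kappa$, each $\HH_j$ has at most $\kappa$ elements, and if
$\kappa$ is singular then each $\HH_j$ has fewer than $\kappa$ elements;
\item[(C2)] every formula $\HH_j^\lor$ is easy;
\item[(C3)] every selection has a finite subset $\Gamma$ such that
$\Gamma\seq F$ is easy.
\end{itemize}
It is \emph{exclusive} if $G,G'\seq F$ is easy whenever $G$ and $G'$ are
distinct elements of the same set $\HH_j$. Condition (C3) is modeled on the
condition, used by Chang (1957), that every choice contain a complementary
pair. A case analysis may have $2^\kappa$ selections, so that (E3) cannot be
applied to it directly.

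\begin{lemma}\label{l:case}
Every HT-valid formula $F$ of size at most $\kappa$ has a case analysis.
\end{lemma}

\begin{proof}
Take the set $\{\top\}$, the set $\{G\to\HH^\land:G\in\HH\}$ for each
subformula $\HH^\land$ of $F$ with $\HH\ne\emptyset$, and the set
$\{\HH^\lor\to G:G\in\HH\}$ for each subformula $\HH^\lor$ of $F$ with
$\HH\neq\emptyset$. The union of this family is bounded, and (C2) holds by
Lemma~\ref{l:wit}.

To check (C3), choose one element from each of these sets. Introduce a new atom
$q_K$ for each subformula $K$ of $F$. Let $\Delta$ consist of the following
finite formulas, for all subformulas $K$:
\begin{itemize}
\item $q_K\lrar(q_G\to q_H)$, if $K$ is $G\to H$;
\item $q_K$, if $K$ is $\top$, and $\neg q_K$, if $K$ is $\bot$;
\item $q_K\to q_G$ for all $G\in\HH$, if $K$ is $\HH^\land$, and
$q_G\to q_K$ for all $G\in\HH$, if $K$ is $\HH^\lor$;
\item $q_G\to q_K$, if $G\to K$ was chosen for the conjunction $K$, and
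$q_K\to q_G$, if $K\to G$ was chosen for the disjunction $K$.
\end{itemize}
Assume that $v$ gives the value $1$ to all of $\Delta$, and set $w(p)=v(q_p)$
for the atoms $p$ of $F$. By induction on rank, $v(q_K)=w(K)$ for all
subformulas $K$. Hence $v(q_F)=1$. The space of valuations is compact, so some
finite $\Delta_0\subseteq\Delta$ suffices to guarantee $v(q_F)=1$. Substitute
$K$ for $q_K$ in $\Delta_0\seq q_F$. The resulting sequent is easy by (E2).
Assumptions of the first three kinds turn into easy formulas, and can be
eliminated. Those of the last kind turn into elements of the selection. This
proves (C3).

If $\kappa$ is regular then (C1) holds as well. If $\kappa$ is singular, split
every member $\HH_j$ of the family that has cardinality $\kappa$ into non-empty
sets $\KK_\alpha$ ($\alpha<\nu$) of smaller cardinality. Replace $\HH_j$ with
the sets
$$\{\KK_\alpha^\lor:\alpha<\nu\}\qquad\text{and}\qquad
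\{\KK_\alpha^\lor\to G:G\in\KK_\alpha\}\quad(\alpha<\nu).$$
Now (C1) holds. The disjunction of the first set follows from $\HH_j^\lor$, and
the disjunctions of the others are easy by Lemma~\ref{l:wit}. For each replaced
$\HH_j$, a selection of the new family contains $\KK_\alpha^\lor$ and
$\KK_\alpha^\lor\to G$ for some $\alpha$ and some $G\in\HH_j$. These two
formulas yield $G$, so (C3) is preserved.
\end{proof}

\begin{lemma}\label{l:tree}
A formula $F$ that has an exclusive case analysis is easy.
\end{lemma}

\begin{proof}
Let $(\HH_j)_{j\in J}$ be the case analysis, where $J\subseteq\kappa$. We first
write $J$ as the union of a nondecreasing sequence of non-empty sets $J_\alpha$
($\alpha<\nu$) such that each product
$$T_\alpha=\prod_{j\in J_\alpha}\HH_j$$
has at most $\lambda$ elements. If $\kappa$ is regular, take
$J_\alpha=J\cap\alpha$ and use (\ref{arith}). If $\kappa$ is singular, take an
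increasing sequence of infinite cardinals $\kappa_\alpha$ ($\alpha<\nu$) with
limit $\kappa$, and let
$J_\alpha=\{j\in J\cap\kappa_\alpha:|\HH_j|\le\kappa_\alpha\}$. Then
$|T_\alpha|\le2^{\kappa_\alpha}\le\lambda$. In both cases, discard the empty
sets at the beginning of the sequence and renumber.

For $s\in\bigcup_\alpha T_\alpha$, let $N_s$ be the formula
$(\ran s)^\land\to F$. Let $T$ be the set of those $s$ for which $N_s$ is not
easy; clearly $|T|\le\lambda$. Say that $s,t\in T$ \emph{conflict} if
$s(j)\ne t(j)$ for some $j$ in both domains. Call a subset of $T$
\emph{coherent} if no two of its elements conflict.

\medskip\noindent
\emph{Claim 1: A coherent set $Z$ is disjoint from $T_\alpha$ for all
sufficiently large $\alpha<\nu$. There are at most $\lambda$ coherent sets.}

Assume that $Z$ meets $T_\alpha$ for arbitrarily large $\alpha$. Then
$\bigcup Z$ belongs to $\prod_{j\in J}\HH_j$. By (C3), its range has a finite
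subset $\Gamma$ such that $\Gamma\seq F$ is easy. For some $s\in Z$ we have
$\Gamma\subseteq\ran s$. Then $N_s$ is easy, which contradicts $s\in T$. This
proves the first assertion. Since $Z$ has at most one element in each
$T_\alpha$, it follows that $|Z|<\nu$. The second assertion now follows from
(\ref{arith}).

\medskip
For any $R\subseteq\{N_s:s\in T\}$, let $Z_R=\{s\in T:N_s\notin R\}$. Note that
$Z_R$ determines $R$, because $R=\{N_s:s\in T\setminus Z_R\}$.

\medskip\noindent
\emph{Claim 2: If $Z_R$ is coherent then $R^\land\seq F$ is easy.}

Choose $\alpha$ such that $Z_R\cap T_\alpha=\emptyset$. For every
$s\in T_\alpha$, the formula $N_s$ is easy or belongs to $R$. In either case
$R^\land,(\ran s)^\land\seq F$ is easy. By (C2) and (E3), the formula
$\bigvee_{s\in T_\alpha}(\ran s)^\land$ is easy. It remains to apply
$(\lor E)$.

\medskip
If $T$ is coherent then the lemma follows from Claim~2 with $R=\emptyset$.
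Otherwise consider the family of the sets $\{N_s,N_t\}$, indexed by the
conflicting pairs $s,t\in T$. If $s(j)\ne t(j)$ then $s(j),t(j)\seq F$ is easy,
because the case analysis is exclusive. Hence
$(\ran s)^\land\land(\ran t)^\land\to F$ is easy, and by finite reasoning so is
$N_s\lor N_t$. For every selection $R$ of this family, $Z_R$ is coherent. By
Claim~1, the family has at most $\lambda$ selections. By (E3), the disjunction
of the formulas $R^\land$ over all these selections is easy. By Claim~2, so
is~$F$.
\end{proof}

\begin{proof}[Proof of Main Theorem, part (a)]
Let $F$ be an HT-valid formula of size at most $\kappa$, and let
$(\HH_j)_{j\in J}$ be a case analysis for it (Lemma~\ref{l:case}). We will
convert it into an exclusive case analysis twice, first for $\neg\neg F$ and
then for~$F$. For each $j$, list $\HH_j$ without repetitions as $G_\gamma$
($\gamma<|\HH_j|$), and let $U_\gamma$ be $\bigvee_{\beta<\gamma}G_\beta$. Both
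conversions preserve (C1) and the boundedness of the union.

\medskip\noindent
\emph{Step 1.} Let $\KK_j$ consist of the formulas
$\neg\neg G_\gamma\land\neg U_\gamma$. Any two of them yield $\bot$, because
$G_\beta\to U_\gamma$ is easy for $\beta<\gamma$. Condition (C3) holds for
$\neg\neg F$: if $\Gamma\seq F$ is easy then so is
$\{\neg\neg G:G\in\Gamma\}\seq\neg\neg F$.

To check (C2), we show by transfinite induction that the sequents
$\neg\neg G_\gamma\seq\KK_j^\lor$ are easy. This is clear for $\gamma=0$, since
$U_0$ is $\bot$. For $\gamma>0$, finite reasoning gives
$\neg U_\gamma\lor\neg\neg U_\gamma$. In the first case we obtain an element of
$\KK_j$. In the second case, use the formula
$\bigvee_{\beta<\gamma}(U_\gamma\to G_\beta)$, which is easy by
Lemma~\ref{l:wit}. Each of its terms gives $\neg\neg G_\beta$ for some
$\beta<\gamma$, and the induction hypothesis applies. This completes the
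induction. Since $\HH_j^\lor$ is easy, so is $\KK_j^\lor$.

By Lemma~\ref{l:tree}, $\neg\neg F$ is easy.

\medskip\noindent
\emph{Step 2.} Now let $\KK_j$ consist of the formulas
$G_\gamma\land(U_\gamma\to F)$. Any two of them yield $F$, and (C3) for $F$ is
inherited from the original family. By (\ref{hosoi}) and Step~1, the formulas
$U_\gamma\lor(U_\gamma\to F)$ are easy. It follows by transfinite induction
that the sequents $G_\gamma\seq\KK_j^\lor$ are easy. Indeed, if $U_\gamma$ then
we reason by cases and use the induction hypothesis, and if $U_\gamma\to F$
then we obtain an element of $\KK_j$. Hence (C2) holds, and $F$ is easy by
Lemma~\ref{l:tree}.
\end{proof}

\begin{remark}
These proofs are small, but they need not be simple to check. To recognize a
formula as an instance of (\ref{d1}) we have to know that no selection is
missing from its consequent, and that is a statement about the whole Cartesian
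product.
\end{remark}

\section{Formulas without Short Proofs}\label{s:lower}

In this section we use forcing, as presented by Jech (2003). By $V$ we denote
the universe of sets, and by $W$ either $V$ or a generic extension of $V$.
Formulas, proofs, families, selections and cardinalities are always those
of~$V$. Interpretations may come from $W$.

A family $(\HH_j)_{j\in J}$ of non-empty sets is \emph{preserved in} $W$ if
every set $X\in W$ that meets all $\HH_j$ includes a selection that belongs
to~$V$. In $V$ itself all such families are preserved, by the axiom of choice.
For an infinite cardinal $\tau$, the family is \emph{$\tau$-small} if it has
fewer than $\tau$ distinct members and fewer than $\tau$ selections.

A short proof may contain very large formulas. To deal with them we modify the
satisfaction relation. Call a set of formulas \emph{wide} if its cardinality is
at least $\tau$. The relation $I\models_\tau F$ is defined by the classical
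clauses, with two exceptions: if $\HH$ is wide then $\HH^\land$ is false and
$\HH^\lor$ is true.

\begin{lemma}\label{l:sound}
Let $\tau$ be an infinite cardinal, and let $\rho<\tau$. Assume that all
$\tau$-small families are preserved in $W$, and that all subsets of $\rho$ in
$W$ belong to $V$. Add to the extended system all instances of tautologies that
are finite or have size at most $\rho$. If $F$ has a proof of length less than
$\tau$ in this system, then $I\models_\tau F$ for every interpretation
$I\in W$.
\end{lemma}

\begin{proof}
Fix $I$, and understand ``true'' in the sense of $\models_\tau$. A sequent
$\Gamma\seq G$ is true if $G$ is true or some element of $\Gamma$ is false. We
show by induction that all sequents in the proof are true.

An application of $(\land I)$ or $(\lor E)$ with wide $\HH$ has at least $\tau$
distinct premises, and so does not occur in the proof. An application of
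$(\land E)$ or $(\lor I)$ with wide $\HH$ preserves truth, because $\HH^\land$
is false and $\HH^\lor$ is true. All other applications of rules preserve truth
for the usual reasons. Axioms $G\seq G$ are true. Consider the other axioms.

\medskip\noindent
\emph{Instances of tautologies,} including (\ref{hosoi}). Let $G$ be a
tautology that is finite or has size at most $\rho$, and let a formula $\phi_p$
be substituted for each atom $p$ of $G$. The conjunctions and disjunctions of
$G$ do not become wide. Hence the instance is true iff $G$ is satisfied by the
set of its atoms $p$ such that $\phi_p$ is true. That set belongs to $V$, and
therefore satisfies~$G$.

\medskip\noindent
\emph{Axiom (\ref{dem}).} If $\HH$ is wide then the consequent is true.
Otherwise the classical argument applies.

\medskip\noindent
\emph{Axioms (\ref{d1}) and (\ref{d2}).} If the family has at least $\tau$
distinct members or at least $\tau$ selections, then each of the two axioms has
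a false antecedent or a true consequent. The same holds if some $\HH_j$ is
empty. So assume that the family consists of non-empty sets and is
$\tau$-small.

We claim that its union $U$ is not wide. Take an element $f$ of the product
such that $f(j)$ depends only on the set $\HH_j$. Its range $R_0$ is not wide.
For any $G\in U\setminus R_0$, changing one value of $f$ to $G$ gives a
selection $R$ with $R\setminus R_0=\{G\}$. Hence
$|U\setminus R_0|\le|\RR|<\tau$, and the claim follows.

Thus all connectives displayed in (\ref{d1}) and (\ref{d2}) are evaluated
classically. If the antecedent of (\ref{d1}) is true then the set of true
elements of $U$ meets all $\HH_j$. Since the family is preserved, that set
includes some $R\in\RR$, and the consequent is true. If the consequent of
(\ref{d2}) is false then the set of false elements of $U$ meets all $\HH_j$. It
includes some $R\in\RR$, and the antecedent is false.
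\end{proof}

The next lemma limits what compressed instances of distributivity can express.
We say that $W$ \emph{has no new $\mu$-sequences} if every function from $\mu$
to $V$ that belongs to $W$ belongs to~$V$.

\begin{lemma}\label{l:match}
\begin{itemize}
\item[(a)] If $\mu$ is an infinite cardinal and $W$ has no new
$\mu$-sequences, then every family of non-empty sets with fewer than $2^\mu$
selections is preserved in $W$.
\item[(b)] Every $2^{\aleph_0}$-small family is preserved in every generic
extension $W$.
\end{itemize}
\end{lemma}

\begin{proof}
A \emph{matching} for $(\HH_j)_{j\in J}$ is a sequence of pairs
$(j_\alpha,y_\alpha)$ such that $y_\alpha\in\HH_{j_\alpha}$, the $j_\alpha$ are
distinct, and the $y_\alpha$ are distinct. Its \emph{support} is the set of all
$y_\alpha$. A matching is \emph{free} if its support includes none of the
sets~$\HH_j$.

If $V$ contains a free matching of length $\mu$ then there are at least $2^\mu$
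selections. Indeed, let $Y$ be its support, and choose
$f(j)\in\HH_j\setminus Y$ for all $j$. For any $A\subseteq\mu$, change
$f(j_\alpha)$ to $y_\alpha$ for all $\alpha\in A$. The range of the new
function meets $Y$ exactly in $\{y_\alpha:\alpha\in A\}$.

Now assume that $X\in W$ meets all $\HH_j$ but includes no selection from~$V$.
We will find a free matching of length $\mu$ in $V$, where $\mu=\aleph_0$ in
the case of~(b). This will give a contradiction.

Working in $W$, build a matching with support disjoint from $X$ by adding one
pair at a time. Suppose that this process cannot be continued at some stage
$\eta<\mu$, and let $Y$ be the support at that stage. For every $j$ other than
the $j_\alpha$ ($\alpha<\eta$), we have $\HH_j\setminus X\subseteq Y$, so that
$$\HH_j\setminus Y=\HH_j\cap X\ne\emptyset.$$
Choose $x_\alpha\in\HH_{j_\alpha}\cap X$. The sequence
$(j_\alpha,y_\alpha,x_\alpha)_{\alpha<\eta}$ belongs to $V$: in case (a) by
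assumption, and in case (b) because it is finite. So $V$ contains a function
$f$ with $f(j_\alpha)=x_\alpha$ for $\alpha<\eta$ and
$f(j)\in\HH_j\setminus Y$ for all other $j$. Its range is included in $X$,
contrary to the choice of~$X$.

Thus $W$ contains a matching of length $\mu$ with support disjoint from $X$. It
is free, because $X$ meets all $\HH_j$. In case (a) this matching belongs to
$V$, and we are done.

In case (b), consider the tree of finite free matchings. It belongs to $V$ and
has an infinite branch in $W$. Therefore it admits no rank function, and has an
infinite branch in $V$. This branch is an infinite matching whose support $Y$
includes no \emph{finite} set $\HH_j$. In $V$, take $2^{\aleph_0}$ infinite
subsets of $Y$ with pairwise finite intersections. Each $\HH_j$ is included in
at most one of them, and there are fewer than $2^{\aleph_0}$ distinct sets
$\HH_j$. So one of these subsets includes no $\HH_j$. The corresponding part of
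the matching is infinite and free.
\end{proof}

Recall that a subset of a regular uncountable cardinal is \emph{stationary} if
it meets every closed unbounded subset. We need two standard facts. First, a
stationary subset of $\mu^+$ can be split into $\mu^+$ disjoint stationary sets
(Jech 2003, Theorem~8.10). Second, if a partial order is
\emph{$\mu$-distributive}, that is, if the intersection of any $\mu$ of its
dense open subsets is dense, then forcing with it adds no new $\mu$-sequences
(Jech 2003, Theorem~15.6).

The forcing in the next lemma is due to Baumgartner, Harrington and Kleinberg
(1976) for $\mu=\aleph_0$, and it was studied for larger cardinals by Abraham
and Shelah (1983). We need it for all $\mu$, with no assumptions about cardinal
arithmetic. This version may well be folklore, but we include a proof.

\begin{lemma}\label{l:club}
For every infinite cardinal $\mu$ there are a stationary set
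$E\subseteq\mu^+$ of nonzero limit ordinals and a generic extension $W$ with no
new $\mu$-sequences such that $W$ contains a closed unbounded subset of $\mu^+$
disjoint from $E$.
\end{lemma}

\begin{proof}
Split the stationary set $\{\delta<\mu^+:\cf\delta=\cf\mu\}$ into disjoint
stationary sets $E_\xi$ ($\xi<\mu^+$). Let $P_\xi$ consist of the closed
subsets of $\mu^+$ that have a largest element and are disjoint from $E_\xi$,
ordered by end-extension. A condition can be extended by an arbitrarily large
successor ordinal. Hence the union of a generic filter on $P_\xi$ is closed,
unbounded, and disjoint from $E_\xi$. It suffices to show that some $P_\xi$ is
$\mu$-distributive.

Assume that none is. Let $\theta_\xi\le\mu$ be the least cardinal such that
$P_\xi$ is not $\theta_\xi$-distributive. This cardinal is infinite. It is also
regular, because for singular $\theta$ an intersection of $\theta$ sets can be
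formed from $\cf\theta$ intersections of fewer than $\theta$ sets each. There
is a set $\Xi$ of $\mu$ indices for which $\theta_\xi$ has the same
value~$\theta$. For each $\xi\in\Xi$, fix a condition $c^\xi_0\in P_\xi$ and
dense open sets $D^\xi_i\subseteq P_\xi$ ($i<\theta$) such that no extension of
$c^\xi_0$ belongs to all of them.

We extend all these conditions simultaneously. For $i\le\theta$ we define sets
$\Xi_i\subseteq\Xi$ and conditions $c^\xi_i\in P_\xi$ ($\xi\in\Xi_i$), starting
with $\Xi_0=\Xi$. Let $\delta_i$ stand for
$\sup\{\max c^\xi_i:\xi\in\Xi_i\}$, which is less than $\mu^+$.
\begin{itemize}
\item At a successor stage, $\Xi_{i+1}=\Xi_i$, and $c^\xi_{i+1}$ is an
extension of $c^\xi_i$ that belongs to $D^\xi_i$ and has maximum greater than
$\delta_i$.
\item At a limit stage $i$, let $\delta=\sup_{k<i}\delta_k$. The set $\Xi_i$
consists of the $\xi\in\bigcap_{k<i}\Xi_k$ such that $\delta\notin E_\xi$, and
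$c^\xi_i=\bigcup_{k<i}c^\xi_k\cup\{\delta\}$. This is a condition, because the
inequalities $\delta_k<\max c^\xi_{k+1}\le\delta_{k+1}$ show that $\delta$ is
the supremum of $\bigcup_{k<i}c^\xi_k$.
\end{itemize}
Since the sets $E_\xi$ are disjoint, at most one index is dropped at each limit
stage $i$. This can happen only if $\cf i=\cf\delta=\cf\mu$. There are fewer
than $\mu$ such stages. For $\theta<\mu$ this is obvious; if $\theta=\mu$ then
$\mu$ is regular, and the only such stage is $i=\mu$. Consequently no $\Xi_i$
is empty. For $\xi\in\Xi_\theta$, the condition $c^\xi_\theta$ extends
$c^\xi_0$ and belongs to all $D^\xi_i$, which is a contradiction.
\end{proof}

For each infinite $\mu$, fix a set $E$ as in Lemma~\ref{l:club}, and let
$S_\mu$ be the formula
$$
\Bigl(\bigwedge_{\alpha<\mu^+}\ \bigvee_{\alpha\le\beta<\mu^+}p_\beta\Bigr)
\ \to\
\Bigl(\bigvee_{\delta\in E}\ \bigwedge_{\alpha<\delta}\
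\bigvee_{\alpha\le\beta<\delta}p_\beta\Bigr).
$$
It has size $\mu^+$ and rank $4$, and it says that an unbounded subset of
$\mu^+$ has a limit point in~$E$.

This formula is HT-valid. If its antecedent has the value $a$ under a valuation
$v$, then the set $\{\beta<\mu^+:v(p_\beta)\ge a\}$ is unbounded in $\mu^+$.
Its limit points form a closed unbounded set, which meets $E$. Hence the value
of the consequent is at least~$a$.

On the other hand, let $W$ be the extension from Lemma~\ref{l:club}, and let
$C\in W$ be closed, unbounded, and disjoint from $E$. Then $C$ has no limit
points in $E$, so the interpretation $\{p_\beta:\beta\in C\}$ does not
satisfy~$S_\mu$.

\begin{proof}[Proof of Main Theorem, part (b)]
Let $F_\kappa$ be
$$\bigl(\{S_\mu:\aleph_0\le\mu<\kappa\}\cup
\{p_\alpha\to p_\alpha:\alpha<\kappa\}\bigr)^\land,$$
where $\mu$ ranges over cardinals. This is an HT-valid formula of size
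$\kappa$. Assume that it has a proof of length $\ell<2^{<\kappa}$, possibly
with the additional axioms determined by $\rho$. Let $\tau$ be the least
infinite cardinal greater than both $\ell$ and~$\rho$.

\medskip\noindent
\emph{Case 1:} $\ell<\kappa$. Then $\tau\le\kappa$, so that $F_\kappa$ is the
conjunction of a wide set. This contradicts Lemma~\ref{l:sound} with $W=V$.

\medskip\noindent
\emph{Case 2:} $\ell\ge\kappa$. Then $\tau=\ell^+$. Choose an infinite cardinal
$\mu$ such that $\rho\le\mu<\kappa$ and $\ell<2^\mu$, and take $W$ from
Lemma~\ref{l:club}. Since $\tau\le2^\mu$, all $\tau$-small families are
preserved in $W$ by Lemma~\ref{l:match}(a). Since $\rho\le\mu$, there are no
new subsets of $\rho$ in $W$. By Lemma~\ref{l:sound}, $I\models_\tau F_\kappa$
for all $I\in W$. No wide sets occur in $F_\kappa$, because $\kappa<\tau$.
Hence all interpretations in $W$ satisfy $F_\kappa$ in the ordinary sense. But
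one of them does not satisfy its conjunctive term $S_\mu$.
\end{proof}

\section{Countable Signatures and Repeated Terms}\label{s:ex}

Grounding a logic program produces formulas over a countable signature. The
lower bound for $\kappa=\aleph_1$ can be attained in that setting.

\begin{proposition}\label{p:count}
Over a countably infinite signature there is an HT-valid formula of size
$\aleph_1$ whose shortest proof in the extended system has length exactly
$2^{\aleph_0}$.
\end{proposition}

\begin{proof}
Take atoms $p_{mn}$ ($m,n\in\mathbb N$) and distinct sets
$A_\alpha\subseteq\mathbb N$ ($\alpha<\omega_1$). Let $L_\alpha$ be
$$\bigvee_{m\in\mathbb N}\Bigl(\bigwedge_{n\in A_\alpha}p_{mn}\land
\bigwedge_{n\notin A_\alpha}\neg p_{mn}\Bigr)$$
(``$A_\alpha$ is a row of the matrix $p$''), and let $F$ be
$$\Bigl(\Bigl\{\neg\bigwedge_{\alpha<\omega_1}L_\alpha\Bigr\}\cup
\{L_\alpha\to L_\alpha:\alpha<\omega_1\}\Bigr)^\land.$$
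If $v(L_\alpha)>0$ then $A_\alpha$ is one of the countably many sets
$\{n:v(p_{mn})>0\}$. Hence $v(L_\alpha)=0$ for some $\alpha$, and $F$ is
HT-valid. By part (a) of the main theorem, it has a proof of length at most
$2^{\aleph_0}$.

Assume that it has a proof of length $\ell<2^{\aleph_0}$. If
$\ell\le\aleph_0$ then we get a contradiction from Lemma~\ref{l:sound} with
$\tau=\aleph_1$, $\rho=0$ and $W=V$. Otherwise, let $\tau=\ell^+$ and $\rho=0$,
and let $W$ be a generic extension in which the ordinal $\omega_1$ of $V$ is
countable. No wide sets occur in $F$. By Lemmas~\ref{l:match}(b)
and~\ref{l:sound}, all interpretations in $W$ satisfy $F$. But in $W$ the sets
$A_\alpha$ can be listed as the rows of a single matrix, and the corresponding
interpretation does not satisfy~$F$.
\end{proof}

Finally, we show that the compression used in Section~\ref{s:upper} cannot be
avoided.

\begin{proposition}\label{p:rep}
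For any infinite cardinal $\mu$, the formula $S_\mu$ is not provable in the
extended system if (\ref{d1}) and (\ref{d2}) are restricted to families whose
Cartesian product has fewer than $2^{\mu^+}$ elements.
\end{proposition}

\begin{proof}
Take $W$ from Lemma~\ref{l:club}. If a family of non-empty sets has a product
of cardinality less than $2^{\mu^+}$, then $\HH_j$ is a singleton for all but
at most $\mu$ indices~$j$. Every choice function for this family in $W$
therefore belongs to $V$, and the family is preserved in $W$. As in the proof
of Lemma~\ref{l:sound}, with $\models$ in place of $\models_\tau$, it follows
that all theorems of the restricted system are satisfied by all interpretations
in $W$. The formula $S_\mu$ is not.
\end{proof}

Suppose, then, that the distributivity axioms were written with a separate term
for every element of the product, as in Karp (1964). With $\kappa=\mu^+$, every
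proof of the formula $S_\mu$ of size $\kappa$ would contain an axiom with at
least $2^\kappa$ terms. When terms form sets, $2^{<\kappa}$ terms are enough.
Under GCH, the first of these numbers is $\kappa^+$ and the second is~$\kappa$.

\section{Conclusion}

For every infinite $\kappa$, the worst-case length of a shortest proof of an
HT-valid formula of size $\kappa$ is $2^{<\kappa}$. The answer is the same for
$\HT$ and for the extended system, so the two axiom schemas that are not needed
for completeness do not reduce the worst-case cost either. Whether that cost
ever exceeds the size of the formula depends on GCH, and so cannot be decided
in ZFC.

Our hard formulas of size $\mu^+$ use $\mu^+$ atoms.
Proposition~\ref{p:count} shows that $\mu$ atoms are enough when
$\mu=\aleph_0$. We leave open whether this is so for every infinite~$\mu$.

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}

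\item Abraham, U. and Shelah, S. 1983. Forcing closed unbounded sets.
\emph{Journal of Symbolic Logic} 48, 643--657.

\item Baumgartner, J., Harrington, L., and Kleinberg, E. 1976. Adding a closed
unbounded set. \emph{Journal of Symbolic Logic} 41, 481--482.

\item Chang, C. C. 1957. On the representation of $\alpha$-complete Boolean
algebras. \emph{Transactions of the American Mathematical Society} 85,
208--218.

\item Esp\'\i ndola, C. 2019. Infinitary first-order categorical logic.
\emph{Annals of Pure and Applied Logic} 170, 137--162.

\item Esp\'\i ndola, C. 2020. Infinitary generalizations of Deligne's
completeness theorem. \emph{Journal of Symbolic Logic} 85, 1147--1162.

\item Gebser, M., Harrison, A., Kaminski, R., Lifschitz, V., and Schaub, T.
2015. Abstract Gringo. \emph{Theory and Practice of Logic Programming} 15,
449--463.

\item Harrison, A., Lifschitz, V., and Michael, J. 2016. Proving infinitary
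formulas. \emph{Theory and Practice of Logic Programming} 16.
arXiv:1608.01626.

\item Harrison, A., Lifschitz, V., Pearce, D., and Valverde, A. 2017.
Infinitary equilibrium logic and strongly equivalent logic programs.
\emph{Artificial Intelligence} 246, 22--33.

\item Harrison, A., Lifschitz, V., and Truszczynski, M. 2015. On equivalence of
infinitary formulas under the stable model semantics. \emph{Theory and Practice
of Logic Programming} 15, 18--34. arXiv:1403.6689.

\item Hosoi, T. 1966. The axiomatization of the intermediate propositional
systems $S_n$ of G\"odel. \emph{Journal of the Faculty of Science of the
University of Tokyo} 13, 183--187.

\item Jech, T. 2003. \emph{Set Theory}, third edition. Springer.

\item Karp, C. 1964. \emph{Languages with Expressions of Infinite Length}.
North-Holland.

\item Karp, C. 1967. Nonaxiomatizability results for infinitary systems.
\emph{Journal of Symbolic Logic} 32, 367--384.

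\item Lifschitz, V., Pearce, D., and Valverde, A. 2007. A characterization of
strong equivalence for logic programs with variables. In \emph{Proceedings of
LPNMR}, 188--200.

\item Scott, D. 1957. The independence of certain distributive laws in Boolean
algebras. \emph{Transactions of the American Mathematical Society} 84,
258--261.

\item Scott, D. and Tarski, A. 1958. The sentential calculus with infinitely
long expressions. \emph{Colloquium Mathematicum} 6, 165--170.

\end{list}

\end{document}
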